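\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cut}{\pi^{\mathrm{cut}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Circulation and a Critical Dimension in Permuted Sequential Monte Carlo for Cut-Bayesian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut-Bayesian posterior can be computed by running sequential Monte Carlo (SMC) through $S$ draws of a $k$-dimensional cut parameter, arranged along a travelling salesman path. We ask how much the arrangement achieves by itself, when the number $N$ of particles and the number of Markov transitions per draw stay fixed. Under mixing and Lipschitz conditions, we show that the leading bias is a line integral along the path, which measures the signed area that the path encloses. A path whose length is of optimal order can have bias of order $S^{-1/k}/N$. Folding the path, by visiting every second draw on the way out and the others on the way back, reduces the bias to order $S^{-2/k}/N$ for $k\ge3$, and no permutation does better in general. For $k\le3$ we obtain a central limit theorem for every fixed $N$, and the variance per unit cost is smallest at $N=1$. Thus the naive cut algorithm, which is inconsistent, becomes valid at the usual Monte Carlo rate once its draws are reordered. Dimension four is critical: for every identifiable model in our class with lazy kernels, no permutation makes the bias of that algorithm negligible when $k\ge4$.
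\end{abstract}

\section{Introduction}

When a model is assembled from submodels of unequal reliability, it is common to fix the distribution of some parameters $\nu$ and to update the remaining parameters $\theta$ only conditionally on $\nu$. The result is a cut-Bayesian posterior. It is costly to compute because each draw of $\nu$ poses a new sampling problem for $\theta$. The cheapest response is to keep one Markov chain and move it once after each draw. This is the \emph{naive cut} algorithm, and \citet{plummer} showed that it has the wrong limit in general.

\citet{mathews} replace the single chain by $N$ particles, which are reweighted, resampled and moved $t$ times at each draw. Their concentration bound builds on \citet{marion}. For accuracy $\epsilon$ it requires both $N$ and the number of draws $S$ to be at least of order $\epsilon^{-2}$, and $t$ to exceed a mixing time. They also propose visiting the draws along a travelling salesman path. In their analysis this helps through the largest divergence between neighbouring targets, so the guaranteed cost remains of order $\epsilon^{-4}$, up to logarithms.

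We ask what the permutation accomplishes on its own. If $N$ and $t$ are held fixed, which orderings of the draws give a correct algorithm, and how accurate is the best one? \citet{plummer} already notes that the naive algorithm is nearly correct when $\nu$ moves in small steps. The difficulty is that the errors of many small steps accumulate.

Existing theory does not settle this. The recent SMC bounds of \citet{lefay} concern one target at a time, and spend order $\epsilon^{-2}$ transitions on that target. The standard limit theory for slowly changing Markov kernels \citep{am} bounds the effect of the changes by the sum of their sizes. For example, \citet[Theorem~9]{lv} obtain a central limit theorem when this sum is $o(\sqrt S)$; see also \citet{bcj} for a one-dimensional path of targets. A path through $S$ random points in dimension $k$ has length at least of order $S^{1-1/k}$, so conditions of this kind cover only $k=1$.

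There are other ways to compute cut posteriors, including coupled chains \citep{jacob}, stochastic approximation \citep{liu}, importance sampling between draws \citep{jedhoff} and approximate Markov chain methods \citep{roberts}. Coupled chains already attain cost $O(\epsilon^{-2})$ when a good coupling is available. Our contribution is to determine the error of the permuted sampler itself, which needs no coupling and no burn-in after the first draw. To our knowledge this has not been done even for $N=1$. We show that:
\begin{enumerate}
\item the leading bias is a \emph{circulation} of the path, and the remaining bias is controlled by the sum of squared steps (Theorem~\ref{thm:exp});
\item the circulation can be removed by folding the path, and a closed planar tour without crossings needs no folding (Theorem~\ref{thm:geo});
\item a central limit theorem then holds for $k\le3$ and all fixed $N$ and $t$, and one particle is the most efficient choice (Theorem~\ref{thm:clt} and Corollary~\ref{cor:one});
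\item for $k\ge3$ no permutation improves the resulting rate in general, so that $k=4$ is critical (Theorems~\ref{thm:low} and~\ref{thm:ex}).
\end{enumerate}

Several ingredients come from elsewhere. The first-order decomposition of particle errors is standard \citep{delmoral}. Line integrals for slowly driven Markov processes are known in physics as geometric phases \citep{sinitsyn}, and the proof of Theorem~\ref{thm:low} rests on the positivity of dissipated work \citep[see][]{sivak}. Reversing an order to cancel a leading error has been used in stochastic gradient descent \citep{rajput}. \citet{everitt} score paths through parameter values by squared steps when estimating normalizing constants. The bound on long steps in Theorem~\ref{thm:geo}(a) is a known packing argument \citep{snyder,chandra}.

Section~\ref{sec:main} describes the method and states the general results. Section~\ref{sec:ex} treats a location model in which the circulation is an area and the bounds are attained. Section~\ref{sec:conc} concludes. The proofs are in the appendices.

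\section{Background, Folded SMC Method, and Error Bounds}\label{sec:main}

We first recall the cut posterior and the sampler. We then expand the error along a given path, construct paths for which it is small, and show that they cannot be improved.

\subsection{Cut-Bayesian Posteriors}

Let the cut distribution $p_\nu$ be supported in $[0,1]^k$. Write the conditional posterior of $\theta$ given $\nu=x$ as
\[
\mu_x(d\theta)\propto e^{\ell_x(\theta)}\lambda(d\theta),
\]
where $\lambda$ is a probability measure on a general measurable space and each $\ell_x$ is bounded. For a function $g(x,\theta)$, put $g_x=g(x,\cdot)$. The quantity to be computed is
\[
\cut(g)=\int\mu_x(g_x)\,p_\nu(dx).
\]
We write $\Var_x$ and $\Cov_x$ for variance and covariance under $\mu_x$. For each $x$ we are given a Markov kernel $K_x$ that leaves $\mu_x$ invariant.

\subsection{Permuted Cut-Bayes SMC Method}

An \emph{ordering rule} is a measurable way of arranging the draws in a sequence. Given such a rule and integers $N,t\ge1$, the sampler of \citet{mathews} runs as follows.
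\begin{enumerate}
\item Draw $\nu_0,\dots,\nu_S$ independently from $p_\nu$ and arrange them as $x_0,\dots,x_S$.
\item Draw $\theta_0^1,\dots,\theta_0^N$ independently from $\mu_{x_0}$.
\item For $s=1,\dots,S$:
\begin{enumerate}
\item resample the particles multinomially, with weights proportional to $\exp(\ell_{x_s}-\ell_{x_{s-1}})$;
\item move them independently by $P_{x_s}:=K_{x_s}^t$ to obtain $\theta_s^1,\dots,\theta_s^N$.
\end{enumerate}
\end{enumerate}
The estimator is
\[
\hat g=\frac1{(S+1)N}\sum_{s=0}^S\sum_{i=1}^Ng(x_s,\theta_s^i).
\]
For $N=1$ resampling has no effect, and this is the naive cut algorithm applied to the reordered draws.

Let $\B$ be the Banach space of bounded measurable functions of $\theta$ modulo constants, with norm $\norm f=\sup f-\inf f$. The same symbol denotes operator norms on $\B$. For a Markov kernel this norm is the Dobrushin coefficient. We write $\norm\cdot_p$ for the $L^p$ norm of a random variable.

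\begin{assump}\label{as}
There are $M\ge1$, $\rho\in(0,1)$ and $L>0$ such that, for all $x,y\in[0,1]^k$ and $m\ge0$,
\[
\norm{K_x^m}\le M\rho^m,\qquad \norm{\ell_x-\ell_y}\le L|x-y|,\qquad \norm{K_x-K_y}\le L|x-y|.
\]
\end{assump}

For Metropolis--Hastings kernels with a common proposal, $\norm{K_x-K_y}\le2\norm{\ell_x-\ell_y}$. The assumption therefore holds for Gaussian random-walk Metropolis when the prior is uniform on a box and the log-likelihood is Lipschitz. No differentiability or reversibility is required. Appendix~\ref{app:unb} treats unbounded models when $N=1$.

By a \emph{test function} we mean a measurable $g$ with $|g|\le1$ and $|g(x,\theta)-g(y,\theta)|\le G|x-y|$ for some constant $G$. It need not be continuous in $\theta$. Finally, put $r=M^2t\rho^{t-1}$. Then $r\le M^2/(1-\rho)$, and a telescoping sum gives
\begin{equation}\label{eq:r}
\norm{P_x}\le r,\qquad\norm{P_x-P_y}\le rL|x-y|.
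\end{equation}

\subsection{Circulation of an SMC Sequence}

Consider a fixed path $x_0,\dots,x_S$. Its \emph{steps} are $d_s=|x_s-x_{s-1}|$ and its \emph{energy} is $D=\sum_sd_s^2$. Call the path \emph{$A$-short} if
\[
\#\{s:d_s\ge\varepsilon\}\le(A/\varepsilon)^k\quad\text{for every }\varepsilon>0.
\]
The $j$th longest step is then at most $Aj^{-1/k}$. Hence $\sum_sd_s=o(S)$ and $D\le A^2b_S$, where
\[
b_S:=\sum_{j=1}^Sj^{-2/k}\asymp
\begin{cases}1,&k=1,\\ \log(S+1),&k=2,\\ S^{1-2/k},&k\ge3.\end{cases}
\]

Let $\beta=1-1/N$, with $0^0=1$, and define
\[
H_x=\sum_{m\ge1}P_x^mg_x\in\B,\qquad
V_x(f,f')=\sum_{m\ge0}\beta^m\Cov_x(P_x^mf,P_x^mf').
\]
The function $H_x$ measures the total influence of a particle on later terms of the estimator. The form $V_x/N$ is the equilibrium covariance of the particle averages when the cut parameter is held at $x$. The \emph{circulation} of the path is
\[
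\Gamma=\sum_{s=1}^Sa(x_{s-1},x_s),\qquad a(x,y)=V_x(H_x,\ell_y-\ell_x).
\]
In a smooth model this is a Riemann sum for the line integral of the vector field $V_x(H_x,\nabla_x\ell_x)$.

\begin{theorem}\label{thm:exp}
Suppose that Assumption~\ref{as} holds, $g$ is a test function, and the sampler is run along a fixed $A$-short path. Then for all $N,t,S\ge1$,
\[
(S+1)\hat g=\sum_{s=0}^S\mu_{x_s}(g_{x_s})+\mathcal M-\frac\Gamma N+\mathcal R,
\]
where
\[
\E\mathcal M=0,\qquad\norm{\mathcal M}_2\le C\sqrt{S/N},\qquad\norm{\mathcal R}_2\le\frac{Cr(1+D)}N,\qquad|\Gamma|\le Cr\sum_sd_s.
\]
The constant $C$ depends only on $M,\rho,L,G,A$ and $k$.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. The first sum does not depend on the ordering. It follows that every rule producing $A$-short paths is consistent as $S\to\infty$, in any dimension and for any fixed $N$ and $t$. However, for $k\ge2$ the last inequality bounds the bias only by $O(S^{-1/k})$, and Section~\ref{sec:ex} shows that a path of small length and energy can have a bias this large. To do better, the terms of $\Gamma$ must cancel.

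\subsection{Folded Cut-Bayes SMC Method}

The \emph{fold} of a path visits the even indices in increasing order and then the odd indices in decreasing order:
\[
x_0,\ x_2,\ x_4,\ \dots,\ x_5,\ x_3,\ x_1.
\]
It is again a permutation of the draws, with the same starting point, and it uses no information about the model.

A path is \emph{2-optimal} if $d_i+d_j\le|x_{i-1}-x_{j-1}|+|x_i-x_j|$ for all $1\le i<j\le S$, that is, if reversing an interior segment cannot shorten it. Shortest paths from a given start, shortest closed tours, and the output of 2-opt local search all have this property.

\begin{theorem}\label{thm:geo}
Suppose that Assumption~\ref{as} holds and $g$ is a test function. There is a constant $C$, depending only on $M,\rho,L,G$ and $k$, such that the following hold.
\begin{enumerate}
\item[(a)] Every 2-optimal path is $A$-short, with $A$ depending only on $k$. So is every path obtained by sorting along the Hilbert curve.
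\item[(b)] If a path has energy $D$, its fold has energy at most $4D$ and circulation $|\Gamma|\le Cr(1+D)$. The fold of an $A$-short path is $4A$-short.
\item[(c)] If $k=2$ and the closed polygon $x_0,\dots,x_S,x_0$ is simple, then $|\Gamma|\le Cr(1+D)$ without folding.
\end{enumerate}
\end{theorem}

Call an ordering rule \emph{admissible} if, for some $A$ independent of $S$, it almost surely returns either the fold of an $A$-short path or an $A$-short path as in (c). Examples are a folded travelling salesman path and a folded Hilbert sort. If $k=2$ and $p_\nu$ has a density, the shortest closed tour is another example, because it has no crossings.

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{as} holds, $g$ is a test function, and the ordering rule is admissible. Then, with $C$ as in Theorem~\ref{thm:exp} and for all $N,t,S\ge1$,
\begin{equation}\label{eq:rmse}
|\E\hat g-\cut(g)|\le\frac{Crb_S}{NS},\qquad
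\norm{\hat g-\cut(g)}_2\le C\Big(\frac1{\sqrt S}+\frac{rb_S}{NS}\Big).
\end{equation}
If $k\le3$ and $N,t$ are fixed, then $\sqrt S\,(\hat g-\cut(g))$ converges in law to $\mathcal N(0,\sigma_N^2)$, where
\[
\sigma_N^2=\Var_{\nu\sim p_\nu}\big(\mu_\nu(g_\nu)\big)+\int v_N\,dp_\nu,\qquad
v_N(x)=\frac1N\Big(\Var_x(g_x+H_x)-\frac1NV_x(H_x,H_x)\Big).
\]
\end{theorem}

Theorems~\ref{thm:geo} and~\ref{thm:clt} are proved in Appendix~\ref{app:geo}. For $k\le4$, one particle and one transition per draw give error $\epsilon$ after $O(\epsilon^{-2})$ transitions. For $k\ge5$, the error is $O(S^{-1/2})$ as soon as $N/r\gtrsim S^{1/2-2/k}$.

Since $P_x(g_x+H_x)=H_x$, the quantity $v_1(x)$ is the usual asymptotic variance of $g_x$ under the chain $P_x$. For $k\le3$, then, the reordered naive algorithm pays for the randomness of the draws and for ordinary autocorrelation, and pays nothing for the motion of its target. Additional particles do not improve on this.

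\begin{corollary}\label{cor:one}
For fixed $t$, the variance per unit cost $N\sigma_N^2$ is nondecreasing in $N$. It is strictly increasing unless $\mu_\nu(g_\nu)$ is almost surely constant.
\end{corollary}

Indeed, $N^{-1}V_x(H_x,H_x)=\sum_m(1-\beta)\beta^m\Var_x(P_x^mH_x)$ is the mean of a nonincreasing sequence under a geometric law, and that law increases stochastically with $N$.

\subsection{Limits of Permuting}

One might hope that a more elaborate ordering, perhaps designed for the model and the test function, would cancel further terms. The next result excludes this for the naive algorithm in a large class of models.

\begin{theorem}\label{thm:low}
Let $N=1$, fix $t$, and suppose that Assumption~\ref{as} holds with $k\ge3$. Suppose also that
\begin{enumerate}
\item $p_\nu$ has a bounded density;
\item the model is identifiable, in the sense that $\TV(\mu_x,\mu_y)\ge c_0|x-y|$ for some $c_0>0$;
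\item the kernels are lazy, in the sense that $K_x=\frac23I+\frac13K'_x$ for Markov kernels $K_x'$.
\end{enumerate}
Then there are a test function $g$ and constants $c>0$ and $S_0$ such that, for every ordering rule and all $S\ge S_0$,
\[
\E\hat g-\cut(g)\ge cS^{-2/k}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:low}, chooses $g$ so that the accumulated bias equals, up to a bounded term, the relative entropy dissipated by the chain. That quantity is a sum of nonnegative terms, so no ordering can produce cancellation in it. Some condition on the kernels is needed, since exact conditional sampling has no bias.

For $k\ge5$, no ordering attains the rate $S^{-1/2}$ for this $g$. For $k=4$, admissible rules attain the rate, but the central limit theorem fails. In that case $\sqrt S(\hat g-\cut(g))$ is bounded in $L^2$ and its mean stays away from zero, so it cannot have a centred limit.

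\section{Permuted SMC for a Location Model}\label{sec:ex}

We now examine a circular analogue of the normal model of \citet[Section~3]{mathews}. Let $\theta$ consist of $k$ angles, let $\lambda$ be uniform, and set
\begin{equation}\label{eq:vm}
\ell_x(\theta)=\kappa\sum_{j=1}^k\cos(\theta^{(j)}-x^{(j)}),\qquad K_x=\rho I+(1-\rho)\mu_x.
\end{equation}
Assumption~\ref{as} holds with $M=1$ and $L=2\kappa\sqrt k$. On $\B$ the kernel $P_x$ is multiplication by $\rho^t$, so \eqref{eq:r} holds with $r=\rho^t$. With this value of $r$,
\[
H_x=\frac r{1-r}\,g_x,\qquad V_x=\alpha\Cov_x,\qquad\alpha=\frac1{1-\beta r^2}\in\Big[1,\frac1{1-\rho^2}\Big].
\]
Under $\mu_x$ the residuals $\theta^{(j)}-x^{(j)}$ are independent and symmetric. The cosine and sine of a residual are therefore uncorrelated, and their variances $v_{\cos}$ and $v_{\sin}$ both equal $\frac12+O(\kappa)$. Consider the test functions
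\[
g^{\mathrm{fit}}(x,\theta)=\frac1k\sum_j\cos(\theta^{(j)}-x^{(j)}),\qquad
g^{\mathrm{area}}(x,\theta)=x^{(1)}\sin(\theta^{(2)}-x^{(2)}).
\]
For the second, $\Cov_x(g_x,\ell_y-\ell_x)=\kappa v_{\sin}\,x^{(1)}\sin(y^{(2)}-x^{(2)})$. Consequently
\begin{equation}\label{eq:area}
\Gamma=\frac{\alpha r\kappa v_{\sin}}{1-r}\,\big(\mathcal A+O(1+D)\big),
\end{equation}
where $\mathcal A=\oint x^{(1)}dx^{(2)}$ is the signed area of the closed polygon $x_0,\dots,x_S,x_0$ projected onto the first two coordinates. A path that winds many times in one direction thus has a large bias, even if all its steps are small.

\begin{theorem}\label{thm:ex}
Fix $k\ge2$ and $\rho\in(0,1)$, and let $\kappa>0$ in \eqref{eq:vm} be sufficiently small. The following hold for all $N,t\ge1$ and $S\ge S_0$, where $S_0$ and $c,C>0$ do not depend on $N$ or $t$.
\begin{enumerate}
\item[(a)] Let $g=g^{\mathrm{fit}}$. If $k\ge3$ and $p_\nu$ has a bounded density, every ordering rule has
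\[
|\E\hat g-\cut(g)|\ge c\rho^tS^{-2/k}/N.
\]
\item[(b)] Let $g=g^{\mathrm{area}}$. There are a cut distribution with bounded density and an ordering rule with expected length $O(S^{1-1/k})$, expected energy $O(S^{1-2/k})$ and expected longest step $O(S^{-1/k}\log S)$, for which
\[
|\E\hat g-\cut(g)|\ge c\rho^tS^{-1/k}/N.
\]
After folding, the bias is at most $C\rho^tS^{-2/k}/N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Part (a) matches the bias bound in \eqref{eq:rmse} jointly in $S$, $N$ and $t$, apart from the factor $t$ in the general value of $r$. Part (b) shows that a path can be nearly optimal in length, energy and longest step and still be a poor path for SMC.

\section{Conclusion and Discussion}\label{sec:conc}

We have determined how the ordering of the draws affects cut-Bayes SMC at any number of particles. Short steps give consistency, cancellation of the circulation gives the best possible order of bias for $k\ge3$, and that bias is negligible precisely below dimension four. The reactor application of \citet{mathews} has two cut parameters. For problems of that size, our results favour one long folded path and few particles, once the draws are dense enough for the bias term in \eqref{eq:rmse} to be small.

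Theorems~\ref{thm:exp} and~\ref{thm:geo} concern fixed paths, so they apply equally to dependent draws, such as Markov chain output from another submodel. Dependence then affects only the average of the conditional means, which is the same for every ordering.

Our assumptions are stronger than those of \citet{mathews}. We require a compactly supported cut distribution and uniform mixing, we have not checked these conditions for the reactor model, and the constants grow with $L$ and with the mixing time. Several particles may therefore be preferable at small $S$ or for multimodal targets. It also remains open whether the \emph{unfolded} shortest open path through random draws has circulation $o(\sqrt S)$ for $k=2$ or $3$. Folding makes an answer unnecessary in practice.

\appendix

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\subsection{General Results for SMC with Slowly Changing Targets}\label{app:gen}

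Fix a path and abbreviate the subscript $x_s$ to $s$. In this subsection we use only $|g|\le1$, and $r\le M^2/(1-\rho)$ may be any number satisfying \eqref{eq:r}. Constants depend only on $M,\rho,k$, an upper bound for $L$, and the number $B$ in Lemma~\ref{lem:stab}. We write $O_{L^p}(b)$ for a random variable of $L^p$ norm at most $Cb$. Note that $\norm{P_x^m}\le M\rho^m$ and $|V_x(f,f')|\le C\norm f\norm{f'}$.

For $1\le s\le S$, put $\delta_s=Ld_s$, $u_s=\ell_s-\ell_{s-1}$ and $w_s=d\mu_s/d\mu_{s-1}$. The function $\log w_s$ differs from $u_s$ by a constant, and $\mu_{s-1}(w_s)=1$. Hence
\begin{equation}\label{eq:w}
|\log w_s|\le\delta_s,\qquad|w_s-1|\le C\delta_s,\qquad\norm{w_s-u_s}\le C\delta_s^2.
\end{equation}
In the same way, $\TV(\mu_x,\mu_y)\le CL|x-y|$.

Let $\eta_s$ be the empirical measure of the particles at stage $s$, and let $\F_s$ be their history. Given $\F_{s-1}$, these particles are independent with law $\phi_s$, where $\phi_0=\mu_0$ and $\phi_s(f)=\eta_{s-1}(w_sP_sf)/\eta_{s-1}(w_s)$. Define
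\[
e_s=\eta_s-\mu_s,\qquad\xi_s=\eta_s-\phi_s,\qquad Q_sf=w_s\,(P_sf-\mu_s(f)).
\]
All three vanish on constants, so they act on $\B$. By \eqref{eq:r} and \eqref{eq:w}, $\norm{Q_s-P_s}\le Cr\delta_s$ and $\norm{Q_s}\le Cr$. Since $\mu_{s-1}(Q_sf)=0$, we have the exact recursion
\begin{equation}\label{eq:rec}
e_0=\xi_0,\qquad e_s(f)=\xi_s(f)+\frac{e_{s-1}(Q_sf)}{\eta_{s-1}(w_s)}.
\end{equation}

\begin{lemma}\label{lem:stab}
There are $\delta_*>0$ and $\gamma\in(\rho,1)$, depending only on $M$ and $\rho$, with the following property. If at most $B$ of the $\delta_s$ exceed $\delta_*$, then
\[
e^{\delta_{s+1}+\dots+\delta_{s+m}}\norm{Q_{s+1}\cdots Q_{s+m}}\le C\gamma^m,\qquad
\norm{e_s(f)}_4\le C\norm f/\sqrt N.
\]
\end{lemma}

\begin{proof}
Choose $m_0$ with $M\rho^{m_0}\le1/4$ and put $\gamma=2^{-1/(2m_0)}$. Suppose that $\delta_{j+1},\dots,\delta_{j+m_0}\le\delta_*\le1$. Then $Q_{j+1},\dots,Q_{j+m_0}$ all lie within $C'\delta_*$ of $P_j$, where $C'$ depends only on $M$ and $\rho$. For small $\delta_*$, their product has norm at most $1/2$ and $e^{m_0\delta_*}\le\sqrt2$. Such a block contributes a factor at most $\gamma^{m_0}$. Divide $s+1,\dots,s+m$ into blocks of length $m_0$. At most $B+1$ blocks are incomplete or contain a longer step, and each of these contributes a bounded factor. This proves the first bound.

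Iterating \eqref{eq:rec} and using $\eta_{i-1}(w_i)\ge e^{-\delta_i}$ gives
\[
|e_s(f)|\le\sum_{j=0}^se^{\delta_{j+1}+\dots+\delta_s}\,|\xi_j(Q_{j+1}\cdots Q_sf)|.
\]
Conditional independence gives $\norm{\xi_j(f)}_4\le C\norm f/\sqrt N$, and the second bound follows.
\end{proof}

We assume the hypothesis of Lemma~\ref{lem:stab} from now on. Put $\tilde\delta_s=\sum_j\gamma^{|s-j|}\delta_j$. By the convolution inequality,
\begin{equation}\label{eq:conv}
\sum_s\tilde\delta_s\le C\sum_s\delta_s,\qquad\sum_s\tilde\delta_s^2\le CL^2D.
\end{equation}
The next lemma replaces products of particle errors by their equilibrium means, uniformly in $N$.

\begin{lemma}\label{lem:avg}
Let $f_s,f_s'\in\B$ be deterministic with norms at most one, and let $c_s$ be real numbers. Let either $Y_s=e_s(f_s)$ for all $s$, or $Y_s=Ne_s(f_s)e_s(f_s')-V_s(f_s,f_s')$ for all $s$. Then
\begin{equation}\label{eq:avg}
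\Big\lVert\sum_sc_sY_s\Big\rVert_2\le C\Big(\sum_sc_s^2\Big)^{1/2}+C\sum_s|c_s|\tilde\delta_s.
\end{equation}
\end{lemma}

\begin{proof}
Call a random variable \emph{regular at $s$} if it can be written as
\[
\sum_{i=1}^sZ_{s,i}+O_{L^2}(\rho^s+\tilde\delta_s),
\]
where $Z_{s,i}$ is $\F_i$-measurable, $\E[Z_{s,i}\mid\F_{i-1}]=0$ and $\norm{Z_{s,i}}_2\le C\rho^{s-i}$. For a fixed lag $m$, the variables $Z_{s,s-m}$ are orthogonal. Summing over lags, and applying the Cauchy--Schwarz inequality to $\sum|c_s|\rho^s$, proves \eqref{eq:avg} whenever each $Y_s$ is regular at $s$. It remains to check regularity.

Fix $s$. Write $P=P_s$ and $\Delta_i=\delta_i+\dots+\delta_s$, and let $\norm f,\norm{f'}\le1$. For $1\le i\le s$ we have $\norm{Q_i-P}\le C\Delta_i$. By \eqref{eq:w}, \eqref{eq:rec} and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:one}
(\phi_i-\mu_i)(f)=e_{i-1}(Pf)+O_{L^4}(\Delta_i/\sqrt N),
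\end{equation}
and the left side is $O_{L^4}(1/\sqrt N)$. Iteration gives
\begin{equation}\label{eq:lin}
e_i(f)=\sum_{j=1}^i\xi_j(P^{i-j}f)+O_{L^2}\Big(\rho^i+\sum_{j=1}^i\rho^{i-j}\Delta_j\Big).
\end{equation}
Since $\sum_{j\le s}\rho^{s-j}\Delta_j\le C\tilde\delta_s$, the variable $e_s(f)$ is regular at $s$.

For the product, put $F=(f-\mu_i(f))(f'-\mu_i(f'))$. Conditional independence gives
\[
\E[Ne_i(f)e_i(f')\mid\F_{i-1}]=\phi_i(F)+\beta N\,(\phi_i-\mu_i)(f)\,(\phi_i-\mu_i)(f').
\]
Here $\phi_i(F)=\Cov_i(f,f')+e_i(F)-\xi_i(F)$, and $|\Cov_i(f,f')-\Cov_s(f,f')|\le C\Delta_i$. Together with \eqref{eq:one}, this yields
\[
Ne_i(f)e_i(f')-\beta Ne_{i-1}(Pf)e_{i-1}(Pf')=\Cov_s(f,f')+e_i(F)+\zeta_i+O_{L^2}(\Delta_i),
\]
where $\zeta_i$ is a martingale difference with $\norm{\zeta_i}_2\le C$.

Apply this identity to the pair $(P^{s-i}f,P^{s-i}f')$, multiply by $\beta^{s-i}$, and sum over $1\le i\le s$. The left side telescopes to $Ne_s(f)e_s(f')+O_{L^2}(\rho^{2s})$. The covariances sum to $V_s(f,f')+O(\rho^{2s})$. By bilinearity, the bounds on $\norm F$, on $\zeta_i$ and on the remainder each acquire a factor $C\rho^{2(s-i)}$. Finally, expand each $e_i(F)$ by \eqref{eq:lin} and use
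\[
\sum_{i=j}^s\rho^{2(s-i)}\rho^{i-j}\le C\rho^{s-j}\qquad(0\le j\le s).
\]
This shows that $Ne_s(f)e_s(f')-V_s(f,f')$ is regular at $s$.
\end{proof}

Define $h_S=g_S$ and $h_s=g_s+Q_{s+1}h_{s+1}$. By Lemma~\ref{lem:stab}, $\norm{h_s}\le C$. Set
\[
\mathcal M=\sum_{s=0}^S\xi_s(h_s),\qquad J_s=\sum_{m=0}^{S-s}P_{s-1}^{m+1}g_{s+m}.
\]
The terms of $\mathcal M$ are martingale differences, so $\E\mathcal M=0$ and $\norm{\mathcal M}_2\le C\sqrt{S/N}$.

\begin{lemma}\label{lem:exp}
We have $\norm{Q_sh_s-J_s}\le Cr\tilde\delta_s$ and
\[
\sum_{s=0}^Se_s(g_s)=\mathcal M-\frac1N\sum_{s=1}^SV_{s-1}(J_s,u_s)+O_{L^2}\Big(\frac rN\big(L\sqrt D+L^2D\big)\Big).
\]
\end{lemma}

\begin{proof}
We have $Q_sh_s=\sum_{m=0}^{S-s}Q_s\cdots Q_{s+m}g_{s+m}$ and
\[
Q_s\cdots Q_{s+m}-P_{s-1}^{m+1}=\sum_{j=0}^mQ_s\cdots Q_{s+j-1}(Q_{s+j}-P_{s-1})P_{s-1}^{m-j}.
\]
By \eqref{eq:r}, Lemma~\ref{lem:stab} and $\rho<\gamma$, this operator has norm at most $Cr\gamma^m(\delta_s+\dots+\delta_{s+m})$. Summing over $m$ proves the first claim.

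Apply \eqref{eq:rec} to $h_s$, use $\eta_{s-1}(w_s)=1+e_{s-1}(w_s)$, and sum over $s$. The linear terms telescope, leaving
\[
\sum_{s=0}^Se_s(g_s)=\mathcal M-\sum_{s=1}^S\frac{e_{s-1}(Q_sh_s)\,e_{s-1}(w_s)}{\eta_{s-1}(w_s)}.
\]
By \eqref{eq:w} and Lemma~\ref{lem:stab}, the $s$th fraction equals $e_{s-1}(Q_sh_s)e_{s-1}(u_s)+O_{L^2}(r\delta_s^2/N)$. Now apply Lemma~\ref{lem:avg} with $c_{s-1}=\norm{Q_sh_s}\norm{u_s}\le Cr\delta_s$, and use \eqref{eq:conv}. This gives the claimed expansion with $Q_sh_s$ in place of $J_s$. The replacement by $J_s$ costs at most $CrN^{-1}\sum_s\delta_s\tilde\delta_s\le CrL^2D/N$.
\end{proof}

\subsection{Completion of the Proof}

An $A$-short path satisfies the hypothesis of Lemma~\ref{lem:stab} with $B=(AL/\delta_*)^k$. This is the only use of shortness in the proof. Constants may now depend on $L$, $G$ and $A$. Since $\norm{P_x^{m+1}}\le rM\rho^m$ and $g$ is Lipschitz in $x$,
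\begin{equation}\label{eq:JH}
\norm{J_s-H_{s-1}}\le Cr(\tilde\delta_s+\rho^{S-s}).
\end{equation}
By \eqref{eq:conv}, $\sum_sV_{s-1}(J_s,u_s)$ therefore differs from $\Gamma$ by at most $Cr(1+D)$, and Lemma~\ref{lem:exp} gives the expansion. The bound on $\Gamma$ follows from $\norm{H_x}\le Cr$. \qed

\section{Proofs of Theorems~\ref{thm:geo} and~\ref{thm:clt}}\label{app:geo}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
(a) Let $\varepsilon\le\sqrt k$ and tile space by cubes of diameter $\varepsilon/2$. To each step with length in $[\varepsilon,2\varepsilon)$, assign the ordered pair of cubes containing its start and its end. Only $C_k\varepsilon^{-k}$ pairs are possible. If two steps received the same pair, 2-optimality would give $2\varepsilon\le d_i+d_j\le\varepsilon$. So there are at most $C_k\varepsilon^{-k}$ such steps, and summing over the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves shortness.

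The Hilbert curve maps $[0,1]$ onto $[0,1]^k$ and is H\"older continuous with exponent $1/k$ \citep[see][]{gerber}. Sorting by preimages thus gives $\sum_sd_s^k\le C_k$, which implies shortness.

(b) Let $\Lambda_x=V_x(H_x,\cdot)$, a linear functional on $\B$, so that $a(x,y)=\Lambda_x(\ell_y-\ell_x)$. By telescoping, $\norm{P_x^m-P_y^m}\le Crm\rho^{m-1}|x-y|$. It follows that $\norm{H_x-H_y}\le Cr|x-y|$ and $|(V_x-V_y)(f,f')|\le C|x-y|\norm f\norm{f'}$. Hence
\[
\norm{\Lambda_x}\le Cr,\qquad\norm{\Lambda_x-\Lambda_y}\le Cr|x-y|.
\]
As in the construction of Young's integral, $a$ is almost additive:
\begin{equation}\label{eq:add}
|a(x,y)+a(y,z)-a(x,z)|=|(\Lambda_y-\Lambda_x)(\ell_z-\ell_y)|\le Cr|x-y|\,|y-z|.
\end{equation}
In each step of the fold that skips a point, reinsert that point. This produces the walk
\[
x_0,x_1,\dots,x_S,x_{S-1},\dots,x_1,
\]
and by \eqref{eq:add} it changes the circulation by at most $Cr\sum_sd_sd_{s+1}\le CrD$. The walk traverses every step except the first in both directions. Taking $z=x$ in \eqref{eq:add} shows that its circulation is $a(x_0,x_1)+O(rD)$, which proves the bound on $\Gamma$.

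Each step of the fold is bounded by the sum of at most two original steps, and each original step is used at most twice. So the fold has energy at most $4D$, and at most $2(2A/\varepsilon)^k\le(4A/\varepsilon)^k$ of its steps have length $\varepsilon$ or more.

(c) Extend $\Lambda$ and $\ell$ to $\mathbb R^2$ by composing with the projection onto the square, and mollify them. This preserves their bounds and Lipschitz constants, and the mollifications converge uniformly. We may therefore assume that both are smooth. The one-form $\omega=\sum_j\Lambda_x(\partial_j\ell_x)\,dx^{(j)}$ satisfies
\[
\Big|a(x,y)-\int_{[x,y]}\omega\Big|\le Cr|x-y|^2,\qquad
d\omega=\big[(\partial_1\Lambda)(\partial_2\ell)-(\partial_2\Lambda)(\partial_1\ell)\big]\,dx^{(1)}\wedge dx^{(2)}.
\]
The second derivatives of $\ell$ have cancelled, so the bracket is bounded by $Cr$ independently of the mollification. The polygon is simple and encloses area at most one. Green's theorem gives $|\oint\omega|\le Cr$, and the closing edge contributes at most $Cr$.
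\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The sum $\sum_s\mu_s(g_s)$ equals $\sum_s\mu_{\nu_s}(g_{\nu_s})$, whose terms are independent and bounded with mean $\cut(g)$. Conditionally on the draws, Theorems~\ref{thm:exp} and~\ref{thm:geo} give $\norm{\mathcal R-\Gamma/N}_2\le Crb_S/N$. This proves \eqref{eq:rmse}. If $k\le3$ then $b_S=o(\sqrt S)$, so it remains to find the limit of $\mathcal M/\sqrt S$.

Condition on the whole sequence of draws. The increments of $\mathcal M$ are uniformly bounded, with conditional variances $N^{-1}\Var_{\phi_s}(h_s)$. Put $F_s=(h_s-\mu_s(h_s))^2$. By \eqref{eq:one} with $i=s$,
\[
\Var_{\phi_s}(h_s)=\Var_s(h_s)+e_{s-1}(P_sF_s)-e_{s-1}(P_sh_s)^2+O_{L^2}(\delta_s).
\]
Since $\sum_s\delta_s=o(S)$, Lemma~\ref{lem:avg} shows that, up to an error of $L^2$ norm $o(S)$, the sum of these quantities is
\[
\sum_{s=1}^S\big[\Var_s(h_s)-N^{-1}V_{s-1}(P_sh_s,P_sh_s)\big].
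\]
Lemma~\ref{lem:exp} and \eqref{eq:JH} give $\norm{h_s-g_s-H_s}\le C(\tilde\delta_s+\rho^{S-s})$. Moreover, $P_s(g_s+H_s)=H_s$ and $V_x$ is Lipschitz in $x$. The conditional variances therefore sum to $\sum_sv_N(\nu_s)+o(S)$. By the strong law, for almost every sequence of draws this sum divided by $S$ converges in probability to $\int v_N\,dp_\nu$.

We now use the martingale central limit theorem \citep[Chapter~3]{hall}: if a martingale array has uniformly bounded increments, and its conditional variances summed and divided by $S$ converge in probability to a constant $v$, then the martingale divided by $\sqrt S$ converges in law to $\mathcal N(0,v)$. Thus the conditional characteristic function of $\mathcal M/\sqrt S$ converges almost surely to that of $\mathcal N(0,\int v_N\,dp_\nu)$. The sum $\sum_s\mu_{\nu_s}(g_{\nu_s})$ is a function of the draws and obeys the ordinary central limit theorem. By dominated convergence the two limits are independent, and their variances add.
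\end{proof}

\section{Proofs of Theorems~\ref{thm:low} and~\ref{thm:ex}}\label{app:low}

Suppose that $p_\nu$ has density at most $\bar p$, and let $\varepsilon=\frac12(2\bar pS)^{-1/k}$. With probability at least $1/2$, a given draw has no other draw within distance $\varepsilon$. Any such draw, unless it comes first, is reached by a step of length at least $\varepsilon$. Hence every ordering rule satisfies
\begin{equation}\label{eq:nn}
\E D\ge\varepsilon^2(S-1)/2\ge cS^{1-2/k}\qquad(S\ge2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By the Neumann series, $K_x$ is invertible with inverse of norm at most $3$, both on bounded functions and on $\B$. Thus $P_x^{-1}$ is bounded on $\B$ and Lipschitz in $x$. Define
\[
\psi_x=-\log\frac{d\mu_x}{d\lambda},\qquad g_x=P_x^{-1}\psi_x-\psi_x.
\]
Since $\psi_x=-\ell_x$ in $\B$, the map $x\mapsto g_x$ is bounded and Lipschitz into $\B$. Invariance gives $\mu_x(g_x)=0$, and so
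\[
\sup|g_x|\le\norm{g_x},\qquad\sup|g_x-g_y|\le\norm{g_x-g_y}+|(\mu_y-\mu_x)(g_y)|\le C|x-y|.
\]
A positive multiple of $g$ is therefore a test function, and $\cut(g)=0$.

Condition on the path, and let $\pi_s$ be the law of the particle at stage $s$. Then $\pi_0=\mu_0$ and $\pi_s=\pi_{s-1}P_s$, and each $\pi_s$ has a bounded density with respect to $\lambda$. The definition of $g$ gives $\pi_s(g_s)=\pi_{s-1}(\psi_s)-\pi_s(\psi_s)$ for $s\ge1$. Put
\[
I_s=\KL(\pi_{s-1}\|\mu_s)-\KL(\pi_s\|\mu_s).
\]
Since $\KL(\pi\|\mu_s)=\KL(\pi\|\lambda)+\pi(\psi_s)$, summation yields
\begin{equation}\label{eq:ent}
\sum_{s=0}^S\pi_s(g_s)=\sum_{s=1}^SI_s+\KL(\pi_S\|\lambda)-\KL(\mu_0\|\lambda)\ge\sum_{s=1}^SI_s-C.
\end{equation}

Write $P_s=a_0I+(1-a_0)P'$, where $a_0=(2/3)^t$ and $P'$ is a $\mu_s$-invariant Markov kernel. Let $\pi'=\pi_{s-1}P'$. As $\pi_s=a_0\pi_{s-1}+(1-a_0)\pi'$, we have
\[
a_0\KL(\pi_{s-1}\|\mu_s)+(1-a_0)\KL(\pi'\|\mu_s)
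=\KL(\pi_s\|\mu_s)+a_0\KL(\pi_{s-1}\|\pi_s)+(1-a_0)\KL(\pi'\|\pi_s).
\]
By data processing, the left side is at most $\KL(\pi_{s-1}\|\mu_s)$. Pinsker's inequality then gives $I_s\ge2a_0\TV(\pi_{s-1},\pi_s)^2$.

Let $z_s=\TV(\pi_{s-1},\mu_s)$ and $z_0=0$. The identity $\pi_{s-1}-\mu_s=\sum_{m\ge0}(\pi_{s-1}-\pi_s)P_s^m$ gives $z_s\le M(1-\rho)^{-1}\TV(\pi_{s-1},\pi_s)$, so $I_s\ge cz_s^2$. Markov kernels contract total variation, and hence
\[
c_0d_s\le\TV(\mu_{s-1},\mu_s)\le\TV(\mu_{s-1},\pi_{s-1})+z_s\le z_{s-1}+z_s.
\]
Thus $\sum_sI_s\ge cD$. By \eqref{eq:ent}, $(S+1)\E\hat g\ge c\,\E D-C$. Since $k\ge3$, \eqref{eq:nn} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Take $2\kappa k\le\delta_*$. Then every path satisfies the hypothesis of Lemma~\ref{lem:stab} with $B=0$. Lemma~\ref{lem:exp} holds with $r=\rho^t$ and with constants depending only on $k$ and $\rho$. For fixed $\kappa$, the conclusions of Theorems~\ref{thm:exp} and~\ref{thm:geo}(b) likewise hold for every path with this $r$.

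(a) Let $q(x,z)=k^{-1}\sum_j(1-\cos(z^{(j)}-x^{(j)}))$. Writing $y'=y-x$ and $z'=z-x$, we compute
\begin{align*}
\Cov_x(g_z,\ell_y-\ell_x)
&=\frac\kappa k\sum_j\Big[v_{\cos}\cos z'^{(j)}\,(\cos y'^{(j)}-1)+v_{\sin}\sin z'^{(j)}\sin y'^{(j)}\Big]\\
&=\frac\kappa2\big[q(x,z)-q(y,z)\big]+O\big(\kappa^2|y'|(|y'|+|z'|)\big).
\end{align*}
Take $(x,y,z)=(x_{s-1},x_s,x_{s+m})$ and sum over $1\le s\le S-m$. The errors total $O(\kappa^2(m+2)D)$. The brackets total at least $T_{m+1}-T_m$, where $T_m=\sum_{s=0}^{S-m}q(x_s,x_{s+m})\ge0$. Since $T_0=0$ and $T_1\ge D/(3k)$, summation by parts gives
\[
\sum_{m=0}^{S-1}r^{m+1}(T_{m+1}-T_m)\ge r(1-r)T_1\ge\frac{r(1-\rho)D}{3k}.
\]
Hence $\sum_sV_{s-1}(J_s,u_s)\ge r(c\kappa-C\kappa^2)D$. By Lemma~\ref{lem:exp}, conditionally on the path,
\[
-\E\sum_se_s(g_s)\ge\frac{r\kappa}N\big(cD-C\kappa D-C\sqrt D\big).
\]
For small $\kappa$ the right side is at least $r\kappa(cD/2-C')/N$. Now average over the draws and use \eqref{eq:nn}.

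(b) Let $U$ be uniform on $[0,1]^k$, put $R=(1+U_2)/4$, and let $p_\nu$ be the law of
\[
\big(\tfrac12+R\cos2\pi U_1,\ \tfrac12+R\sin2\pi U_1,\ U_3,\dots,U_k\big).
\]
This law has a bounded density, and almost surely a draw determines its $U$. Let $n=\lceil S^{1/k}\rceil$. Divide the range of $(U_2,\dots,U_k)$ into $n^{k-1}$ equal cubes, numbered from zero so that consecutive cubes are adjacent. Sort the draws by the sum of $U_1$ and the cube number. This key is uniform on $[0,n^{k-1}]$, so its successive spacings $\tau_s$ satisfy
\[
\E\tau_s=\frac{n^{k-1}}{S+2}\asymp S^{-1/k},\qquad\E\tau_s^2\le CS^{-2/k},\qquad\E\max_s\tau_s\le CS^{-1/k}\log S.
\]
At step $s$ the angle advances by $2\pi\tau_s$ modulo $2\pi$, and the cube number advances by at most $\tau_s+1$. Therefore $d_s\le C(\tau_s+1/n)$, which gives the bounds on length, energy and longest step.

Let $R_s\in[\frac14,\frac12]$ be the radius of $x_s$. The shoelace formula gives
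\[
\mathcal A=\frac12\sum_sR_{s-1}R_s\sin(2\pi\tau_s)+O(1)\ge\frac\pi{16}\sum_s\tau_s-C\sum_s\tau_s^2-C.
\]
So $\E\mathcal A\ge cS^{1-1/k}$ for large $S$, while $\E(1+D)\le CS^{1-2/k}$. The lower bound follows from \eqref{eq:area} and Theorem~\ref{thm:exp}. The upper bound for the fold follows from Theorems~\ref{thm:exp} and~\ref{thm:geo}(b).
\end{proof}

\section{Unbounded Conditional Posteriors}\label{app:unb}

With one particle the weights play no role, and Assumption~\ref{as} can be replaced by drift conditions of the kind used by \citet{am}. For a function $W\ge1$, let $\norm f_W=\sup|f|/W$.

\begin{proposition}
Let $N=t=1$, and allow $\ell_x$ and $g$ to be unbounded. Suppose that for all $x,y\in[0,1]^k$, $m\ge0$ and $f$,
\begin{gather*}
K_xW^2\le\rho W^2+M,\qquad\norm{K_x^mf-\mu_x(f)}_W\le M\rho^m\norm f_W,\\
\norm{(K_x-K_y)f}_W\le L|x-y|\norm f_W,\qquad\norm{g_x}_W\le1,\qquad\norm{g_x-g_y}_W\le G|x-y|.
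\end{gather*}
Then every admissible rule satisfies $\norm{\hat g-\cut(g)}_2\le C(S^{-1/2}+b_S/S)$.
\end{proposition}

With $W=1+|\theta|^2$ and Gaussian autoregressive kernels, this covers the normal model of \citet[Section~3]{mathews} when the simulator is Lipschitz and the cut distribution has compact support.

\begin{proof}
The drift condition bounds $\mu_x(W^2)$ and $\E W(\theta_s)^2$ by $M/(1-\rho)$. The identity
\[
(\mu_x-\mu_y)(f)=\mu_x(K_x-K_y)\sum_{m\ge0}\big(K_y^mf-\mu_y(f)\big)
\]
shows that $\mu_x$ is Lipschitz in the dual norm. By telescoping, $H_x=\sum_{m\ge1}(K_x-\mu_x)^mg_x$ is bounded and Lipschitz in $\norm\cdot_W$. Put $h_x=g_x-\mu_x(g_x)+H_x$, so that $K_xh_x=H_x$. Conditionally on the path,
\[
\sum_{s=1}^S\big[g_s(\theta_s)-\mu_s(g_s)\big]
=\sum_{s=1}^S\big[h_s(\theta_s)-K_sh_s(\theta_{s-1})\big]+H_0(\theta_0)-H_S(\theta_S)+\sum_{s=1}^S(H_s-H_{s-1})(\theta_{s-1}).
\]
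The martingale and the boundary terms are $O_{L^2}(\sqrt S)$. If $\norm f_W\le1$ and $\mu_s(f)=0$, then
\[
f(\theta_s)=\sum_{i=1}^s\big[K_s^{s-i}f(\theta_i)-K_iK_s^{s-i}f(\theta_{i-1})\big]+\sum_{i=1}^s(K_i-K_s)K_s^{s-i}f(\theta_{i-1})+K_s^sf(\theta_0).
\]
Thus $f(\theta_s)$ is regular at $s$, in the sense of the proof of Lemma~\ref{lem:avg}, for any fixed $\gamma\in(\rho,1)$. By \eqref{eq:avg},
\[
\sum_s(H_s-H_{s-1})(\theta_{s-1})=\sum_s\mu_{s-1}(H_s-H_{s-1})+O_{L^2}(1+D).
\]
The circulation bounds in Theorem~\ref{thm:geo}(b) and (c) use only that $\ell$ and $\Lambda$ are bounded Lipschitz maps into a Banach space and its dual. They therefore apply with $H$ and $\mu$ in these roles, and bound the last sum by $Cb_S$. The conditional means $\mu_x(g_x)$ are bounded, so their average over the draws has error $O_{L^2}(S^{-1/2})$.
\end{proof}

\end{document}
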